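# A Short Proof That Horn Sentences Can Be Learned Without Hints

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin [2] showed that every propositional Horn sentence can be learned in polynomial time from equivalence queries with Horn clause counterexamples and derivation queries. The number of counterexamples needed is at most the distance from the initial sentence to the target. We give a shorter proof, using a simpler algorithm. It turns each counterexample into a model of the current hypothesis and finds a target clause that this model falsifies. This removes the breadth-first search of [2] and takes at most $n+2$ derivation queries per counterexample, where $n$ is the number of variables.

## 1 Introduction

Let $V$ be a known set of $n$ variables. A *Horn clause* is a set of literals over $V$, at most one of them positive. We write it as $(A \to x)$, where $A$ is the set of negated variables and $x$ is the positive literal, or $\bot$ if there is none. A clause *subsumes* every clause that contains it. A *Horn sentence* is a conjunction of Horn clauses. We identify a truth assignment with its set $M \subseteq V$ of true variables, so $M$ falsifies $(A \to x)$ exactly when $A \subseteq M$ and $x \notin M$.

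The learner has access to a hidden Horn sentence $\phi_*$ through the queries of [2]:

1. An *equivalence query* proposes a Horn sentence $\phi$. The teacher says "yes" if $\phi$ and $\phi_*$ are equivalent. Otherwise it supplies a *counterexample*, a Horn clause implied by exactly one of them.

2. A *derivation query* proposes a Horn clause. The teacher says whether $\phi_*$ implies it, and whether it is *subsumed*, meaning that it contains a clause of $\phi_*$.

Call a clause *correct* if $\phi_*$ implies it. A *repair* of $\phi$ either deletes an incorrect clause or adds a clause of $\phi_*$ that $\phi$ does not imply. Let $D(\phi)$ be any nonnegative integer measure that decreases under every repair. One such measure is the number of incorrect clauses of $\phi$ plus the number of clauses of $\phi_*$ not implied by the correct clauses of $\phi$. A deletion lowers the first term, an addition lowers the second, and neither changes the other term.

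Angluin takes her distance $D$ from [1], which we have not consulted. Her proof rests on its decrease under repairs, and we prove the theorem for every measure with this property.

**Theorem 1** *For all Horn sentences $\phi_0$ and $\phi_*$ over $V$, the algorithm CHL below, started on $\phi_0$, outputs a Horn sentence equivalent to $\phi_*$. Its running time is polynomial in $n$ and the sizes of $\phi_0$ and $\phi_*$, and it makes at most $D(\phi_0)+1$ equivalence queries. It makes one derivation query per clause of $\phi_0$ and at most $n+2$ per counterexample.*

Section 2 contains the whole proof. Section 3 credits the ingredients and compares *CHL* with Angluin's algorithm *NIHL*. It also derives the same guarantees on output, polynomial time and equivalence queries for *NIHL* as originally written.

## 2 The algorithm *CHL*

The algorithm (a "closure Horn learner") starts with $\phi = \phi_0$.

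**The procedure *CHL*($\phi$)**

1. Ask a derivation query for each clause of $\phi$, and delete the incorrect ones.

2. Ask an equivalence query for $\phi$. On "yes", return $\phi$. Otherwise let $(A \to z)$ be the counterexample.

3. Let $M = \mathit{Close}(A)$, add the clause $\mathit{Extract}(M)$ to $\phi$, and repeat from step 2.

***Close.*** Start with $M = A$. While $\phi$ has a clause $(B \to x)$ with $B \subseteq M$ and $x \in V - M$, put $x$ into $M$. Return $M$. No queries are needed.

*If $\phi$ does not imply $(A \to z)$, then $M$ satisfies $\phi$ and falsifies $(A \to z)$.*

Indeed, some model $N$ of $\phi$ contains $A$ and omits $z$. By induction, each variable put into $M$ lies in $N$. Thus $A \subseteq M \subseteq N$, and $M$ falsifies $(A \to z)$. A clause $(B \to \bot)$ of $\phi$ that was false in $M$ would be false in $N$, and the stopping rule makes all other clauses of $\phi$ true in $M$.

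***Extract.*** Query the clauses $(M \to x)$, for $x \in (V \cup \{\bot\}) - M$, until one is subsumed. Go once through its literals, deleting each if the clause stays subsumed without it. Return the resulting clause $K$. All the queried clauses are Horn, and there are at most $(n - |M| + 1) + (|M| + 1) = n+2$ of them.

*If $M$ falsifies $\phi_*$, then $K$ is a clause of $\phi_*$ that is false in $M$.*

Indeed, some clause $(B \to x)$ of $\phi_*$ has $B \subseteq M$ and $x \notin M$. It subsumes $(M \to x)$, so a subsumed clause is found. That clause is false in $M$, and hence so is its subset $K$. Being subsumed, $K$ contains a clause $K'$ of $\phi_*$. Any literal outside $K'$ was deleted at its turn, because the clause without it still contained $K'$. So $K = K'$.

**Proof of Theorem 1.** After step 1 every clause of $\phi$ is correct. As long as this holds, a counterexample must be implied by $\phi_*$ and not by $\phi$. The set $M$ therefore satisfies $\phi$ and falsifies the counterexample, so it falsifies $\phi_*$. Step 3 then adds a clause of $\phi_*$ that is false in $M$. This keeps every clause of $\phi$ correct. It is also a repair, since $\phi$ cannot imply a clause that is false in one of its models.

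Thus every change to $\phi$ is a repair, and the teacher says "yes" after at most $D(\phi_0)$ counterexamples. No clause of $\phi_*$ is added twice, and each step takes polynomial time, so the total time is polynomial. The derivation queries are those of step 1 and *Extract*. ∎

## 3 Why *CHL* is simpler than *NIHL*

Given a counterexample $(A \to z)$ that $\phi$ does not imply, *NIHL* explores the consequences of $A$ under the *target*, layer by layer, and tests each inference against the hypothesis. Its proof must show that this search reaches an inference the hypothesis lacks. *CHL* closes $A$ under the *hypothesis* instead. Every inference the hypothesis can make has then been made, so any target clause that is still false will do. The layers, the implication tests and the argument that the search succeeds all disappear. Step 1 also removes the second kind of counterexample, and with it the tracing of derivations.

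The change saves queries as well. Let $\phi_*$ be the chain $(v_1 \to v_2) \wedge \dots \wedge (v_{n-1} \to v_n)$, let $\phi$ lack only the last link, and let the counterexample be $(v_1 \to v_n)$. *NIHL* tries every remaining consequent at each of the first $n-2$ layers, which costs about $n^2/2$ queries. *Extract* uses at most $n+2$.

**The original algorithm.** Theorem 1 does not depend on this paragraph or the next, which cover *NIHL* itself. It suffices to show that *NIHL* turns each counterexample $C = (A \to z)$ into a repair in polynomial time. There are then at most $D(\phi_0)$ rounds, and the example measure of Section 1 bounds their number by the total number of clauses in $\phi_0$ and $\phi_*$. If $\phi$ implies $C$, then *NIHL* queries the clauses in a forward-chaining derivation of $C$ from $\phi$ and deletes an incorrect one. One exists because $C$ is incorrect.

Otherwise *NIHL* starts from $S = A$ and, at each stage, finds all $x \notin S$ for which $(S \to x)$ is subsumed. If $\phi$ implies all these clauses, it puts their consequents into $S$ and continues. If not, it greedily reduces one that $\phi$ does not imply and adds the result to $\phi$, which is a repair by the deletion argument for *Extract*. Let $M = \mathit{Close}(A)$. Since $M$ satisfies $\phi$, the set $S$ stays inside $M$. So $S$ always falsifies $C$, hence $\phi_*$, and each stage finds some $x$, just as in *Extract*. As $S$ can grow at most $n$ times, a repair is made within $n+1$ stages.

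**Earlier work.** Both ingredients of *CHL* are known, and our contribution is to combine them into a short proof. Greedy deletion is the procedure *NReduce* of [2], and goes back to the learning of monotone DNF by Valiant [8] and Angluin [3]. Closing a counterexample under the hypothesis is a standard device in learning from entailment [6]. Hermo and Ozaki [7] explicitly convert counterexample clauses into assignments. Locating a violated constraint inside a negative example is also the basic step of the constraint learner of Bessiere et al. [5].

Angluin, Frazier and Pitt [4] and Frazier and Pitt [6] learn Horn sentences without any information about subsumption. Their algorithms repeatedly refine a list of candidate antecedents, which calls for a longer analysis. A counterexample need not give them a target clause, and their analyses do not give the bound $D(\phi_0)+1$.
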